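# Spectral Gaps of Combocontinuous Metropolis–Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much efficiency a Metropolis–Hastings algorithm can lose when its normal proposal switches between $m$ covariance matrices according to a partition of $\mathbb R^d$. For every well-conditioned log-concave target and all covariances of order $1/d$, the smallest spectral gap over all measurable partitions has order $\min(\omega,\chi/d)$. Here $\omega$ is the mass shared by all $m$ proposal densities, and $\chi$ is their smallest pairwise Chernoff coefficient. For the Bounded Adaption Metropolis kernel with a convex adaption region, the answer is instead $\min(1/d,\omega/\sqrt d)$. All constants are independent of the dimension.

## 1 Introduction

Several adaptive Markov chain Monte Carlo algorithms use different proposal covariances in different regions of the state space (see e.g. [13, 7]). The Bounded Adaption Metropolis (BAM) algorithm of Craiu et al. [6] uses a learned covariance inside a set $K$ and a fixed one outside it. The theory in [6] needs continuous proposal densities. Rosenthal and Yang [14] weakened this requirement to *combocontinuity*, which lets the proposal switch abruptly between finitely many continuous choices, over any measurable partition.

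Their result concerns validity. We ask what the switching costs. *If each of the proposals would mix well on its own, how slow can their combination be?*

The closest earlier results appear to be the following. Livingstone [11] studied geometric ergodicity for position-dependent covariances, including regional ones, without quantifying the effect of dimension. Andrieu, Lee, Power and Wang [1] proved that a single well-scaled normal proposal has spectral gap of order $1/d$ on a smooth, strongly log-concave target.

The methods of [1] do not settle our question. Let $\omega$ be the mass shared by the proposals. Cheeger's inequality can give a worst-case bound of order at most $\omega^2/d$. Comparison with the Metropolis algorithm that uses only the shared part of the proposals can give at most $\omega/d$. We find the exact order, which can exceed $\omega/d$ by a factor of order $d$. In particular, we identify exactly when switching is harmless. For example, a switch across the boundary of a convex set costs only a constant factor as long as $\omega$ is at least of order $d^{-1/2}$, even though the two proposals may then be almost mutually singular.

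Sections 2 and 3 give definitions and assumptions. Section 4 contains the general result, and Section 5 treats BAM. The lower bounds rest on lemmas in Sections 6–8, which are combined in Section 9. Section 10 constructs slow partitions, and Section 11 works out two examples.

## 2 Background about Combocontinuous Proposals

Let $\pi$ be a positive probability density on $\mathbb R^d$, and let $q_i$ be the density of $N(0,\Sigma_i)$ for $1\le i\le m$. Let $I:\mathbb R^d\to\{1,\dots,m\}$ be a Borel index function, with pieces $T_i=\{I=i\}$.

From the state $x$, the kernel $P_I$ proposes $y\sim N(x,\Sigma_{I(x)})$. It rejects if $|y-x|>D$, and otherwise applies the Metropolis–Hastings rule. Its Dirichlet form is
$$\mathcal E(f)=\frac12\iint_{|y-x|\le D}(f(y)-f(x))^2\min\{\pi(x)q_{I(x)}(y-x),\ \pi(y)q_{I(y)}(y-x)\}\,dx\,dy. \tag{2.1}$$
Its (right) spectral gap is $\operatorname{Gap}(P_I)=\inf_f\mathcal E(f)/\operatorname{Var}_\pi(f)$. It suffices to take the infimum over bounded non-constant Borel functions. The largest integrated autocorrelation time of a function in $L^2(\pi)$ is $2/\operatorname{Gap}(P_I)-1$.

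We use the *overlaps* and *Chernoff coefficients*
$$\omega=\int\min_i q_i,\qquad \omega_{ij}=\int q_i\wedge q_j,\qquad \chi_{ij}=\min_{0\le t\le1}\int q_i^tq_j^{1-t},\qquad \chi=\min_{i,j}\chi_{ij}.$$
We also put $L_{ij}=\sqrt{\log(e/\chi_{ij})}$ and $L=\sqrt{\log(e/\chi)}$. None of these quantities involves the target or the partition.

## 3 Set-Up and Assumptions

Fix $m\ge2$ and $\Lambda\ge1$, and let $d\ge2$. We assume the following.

**(a)** $\pi\propto e^{-U}$, where $U$ is smooth, is minimised at $0$, and satisfies $\Lambda^{-1}I_d\le\nabla^2U\le\Lambda I_d$.

**(b)** $(\Lambda d)^{-1}I_d\le\Sigma_i\le\Lambda d^{-1}I_d$ for each $i$.

**(c)** $D_0\le D\le\infty$, where $D_0=D_0(m,\Lambda)$ is a sufficiently large constant.

Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and $\Lambda$, and on any parameter shown as a subscript. We write $a\asymp b$ when $cb\le a\le Cb$.

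**Units used in the proofs.** In Sections 6–10 we dilate space by $\sqrt d$. This does not change gaps, overlaps or Chernoff coefficients. The truncation distance becomes $D\sqrt d$, and
$$(\Lambda d)^{-1}I_d\le\nabla^2U\le\Lambda d^{-1}I_d,\qquad \Lambda^{-1}I_d\le\Sigma_i\le\Lambda I_d. \tag{3.1}$$

## 4 Main Result

**Theorem 1.** *Under (a), (b) and (c),*
$$\inf_I\operatorname{Gap}(P_I)\ \asymp\ \min\Big(\omega,\ \frac\chi d\Big),$$
*where the infimum is over all Borel index functions. If $m=2$, the right-hand side has order $\chi/d$.*

*Proof.* Lemma 8 in Section 7 gives
$$\omega_{ij}\asymp\chi_{ij}/L_{ij},\qquad L\le C\sqrt d. \tag{4.1}$$
By Proposition 11 in Section 9, for every $I$ and every integer $1\le n\le\sqrt d$,
$$\frac1{\operatorname{Gap}(P_I)}\le C\Big(\frac1\omega+e^{Cn^2}d+\frac{Ld}{\chi n}\Big).$$
Take $n=\max(1,\lfloor c_1L\rfloor)$ for a small constant $c_1$. Then $n\le\sqrt d$, $n\asymp L$ and $e^{Cn^2}\le C/\chi$. The right-hand side is therefore at most $C(1/\omega+d/\chi)$.

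Conversely, Lemma 12 in Section 10 gives one partition with gap at most $\omega$, and another with gap at most $C\chi/d$. When $m=2$, (4.1) shows that $\omega\ge c\chi/d$. □

**Remark.** Both terms are needed. Section 11.2 gives three proposals whose worst combination is exponentially slower than every combination of two of them. We have not tracked the dependence of the constants on $m$ and $\Lambda$.

## 5 The BAM Algorithm

The BAM algorithm of [14] proposes with an adapted covariance $\Sigma$ inside $K$, and a fixed covariance $\Sigma_*$ outside $K$. For a given value of $\Sigma$, its kernel $P_K$ is the case $m=2$, $T_1=K$, $(\Sigma_1,\Sigma_2)=(\Sigma,\Sigma_*)$ of Section 2. The region $K$ is naturally a ball or a cube, and convexity improves the bound.

**Theorem 2.** *Under (a), (b) and (c), every convex Borel set $K$ satisfies*
$$c\min\Big(\frac1d,\ \frac\omega{\sqrt d}\Big)\ \le\ \operatorname{Gap}(P_K)\ \le\ \frac Cd .$$
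*The order of the lower bound is attained by every half-space of probability $1/2$, and by some bounded convex sets.*

The threshold $\omega\asymp d^{-1/2}$ is analogous to the critical strength of a slow bond in a one-dimensional random walk [8]. Here it holds uniformly over convex interfaces, regardless of their area or corners.

These theorems concern fixed kernels. The barrier also affects the adaptive process itself.

**Proposition 3.** *Assume (a), and run BAM from a point of $K\subseteq\{|x|\le R\sqrt d\}$, with any adaption rule. Suppose that $\Sigma_*$ and all the selected covariances satisfy (b), and that each selected proposal has overlap at most $\bar\omega$ with $N(0,\Sigma_*)$. Then the probability of leaving $K$ within $k$ iterations is at most $C_R\,k\,\bar\omega$.*

Both results are proved in Section 10. They matter in practice when the boundary of $K$ cuts through the mass of $\pi$, rather than when $K$ is as large as in the experiments of [14].

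**Remark.** The loss can be avoided without restoring continuity, by using mixture proposals in the spirit of [7]. If each $q_i$ is replaced by $(1-\delta)q_i+\delta q_1$, then (2.1) is at least $\delta$ times the Dirichlet form for the single proposal $q_1$. The gap is then at least $c\delta/d$ for every partition.

## 6 Lemmas About the Shared Proposal

From now until Section 11 we use the units (3.1). Let
$$r=\omega^{-1}\min_iq_i=e^{-V},\qquad Z\sim r,\qquad \Theta_i=\Sigma_i^{-1}.$$
Let $J(z)$ be the first index minimising $q_i(z)$. Then $\nabla V(z)=\Theta_{J(z)}z$ almost everywhere.

The function $V(z)-|z|^2/(2\Lambda)$ is a maximum of convex functions, so it is convex. The Brascamp–Lieb inequality [5] therefore gives
$$\operatorname{Var}v(Z)\le\Lambda\,\mathbf E|\nabla v(Z)|^2. \tag{6.1}$$
In particular $Z$ is symmetric, with covariance $\Gamma\le\Lambda I_d$. For a unit vector $u$,
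$$\mathbf E\langle u,\nabla V(Z)\rangle^2\le\sum_i\mathbf E\langle\Theta_iu,Z\rangle^2\le C .$$
This has two consequences. The density of $\langle u,Z\rangle$ is at most $\int|\partial_ur|\le C$. Also $\mathbf E[\langle u,Z\rangle\langle u,\nabla V(Z)\rangle]=1$, so Cauchy–Schwarz gives $\Gamma\ge cI_d$.

**Lemma 4.** *For measurable $\varphi:\mathbb R^d\to[0,1]$, $h\in\mathbb R^d$ and $\eta>0$,*
$$\mathbf E\varphi(Z+h)\ge e^{-C|h|/\eta-C|h|^2}\,\big(\mathbf E\varphi(Z)-\eta\big).$$
*The same holds for any centred normal vector with covariance between $(2\Lambda)^{-1}I_d$ and $\Lambda I_d$.*

*Proof.* We have $V(z-h)-V(z)\le\sum_i|\langle\Theta_ih,z\rangle|+\Lambda|h|^2$. By Markov's inequality, the sum is at most $C|h|/\eta$ outside a set of $r$-probability $\eta$. Now use $\mathbf E\varphi(Z+h)=\int\varphi(z)r(z-h)\,dz$. The normal case is identical. □

The density $r$ may be almost singular to every normal density, because it can concentrate near surfaces $\{q_i=q_j\}$. Nevertheless, it is close to one in transport distance. Put $\Theta=\mathbf E\,\Theta_{J(Z)}$.

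**Lemma 5.** *There is a coupling of $Z$ and $G\sim N(0,\Theta^{-1})$ with $\mathbf E|Z-G|\le C$.*

*Proof.* We first show that, for smooth $v$ with $v$ and $\nabla v$ of polynomial growth,
$$\big\|\mathbf E[v(Z)(\Theta_{J(Z)}-\Theta)]\big\|_{\rm HS}\le C\|\nabla v\|_{L^2(r)}. \tag{6.2}$$
We may assume that $\mathbf Ev(Z)=0$. The matrix on the left is then $H=\mathbf E[v\,\Theta_J]$. Integrating the vector field $v(z)Hz$ by parts gives
$$\mathbf E[v\,Z^T\Theta_JHZ]=\mathbf E\langle\nabla v,HZ\rangle\le C\|\nabla v\|_2\|H\|_{\rm HS}.$$
By (6.1), each $Z^T\Theta_iHZ$ has standard deviation at most $C\|H\|_{\rm HS}$. Its mean is $\operatorname{tr}(\Theta_iH\Gamma)$. So the left-hand side differs by at most $C\|v\|_2\|H\|_{\rm HS}$ from
$$\sum_i\mathbf E[v\mathbf 1_{J=i}]\operatorname{tr}(\Theta_iH\Gamma)=\operatorname{tr}(H^2\Gamma)\ge c\|H\|_{\rm HS}^2 .$$
Since $\|v\|_2\le C\|\nabla v\|_2$, this proves (6.2).

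We now use the generator form of Stein's method [3]. Let $\varphi$ be 1-Lipschitz, and for $\tau>0$ set
$$u_\tau(z)=\mathbf E\,\varphi\big(e^{-\tau\Theta}z+(I_d-e^{-2\tau\Theta})^{1/2}G\big).$$
Then $\partial_\tau u_\tau=\operatorname{tr}\nabla^2u_\tau-\langle\Theta z,\nabla u_\tau\rangle$. Differentiation and one Gaussian integration by parts give
$$|\nabla u_\tau|\le e^{-\tau/\Lambda},\qquad \|\nabla^2u_\tau\|_{\rm op}\le Ce^{-\tau/\Lambda}(1+\tau^{-1/2}).$$
Let $(M_a)$ be a Hilbert–Schmidt orthonormal basis of the span of $\Theta_1,\dots,\Theta_m$, and put $v_a(z)=\langle M_az,\nabla u_\tau(z)\rangle$. Integration by parts against $r$ yields
$$\frac{d}{d\tau}\mathbf Eu_\tau(Z)=\mathbf E\langle(\Theta_J-\Theta)Z,\nabla u_\tau\rangle=\sum_a\big\langle\mathbf E[v_a(\Theta_J-\Theta)],M_a\big\rangle_{\rm HS}.$$
Here $\nabla v_a=M_a\nabla u_\tau+(\nabla^2u_\tau)M_az$, and $\mathbf E|M_aZ|^2\le\Lambda$. By (6.2), the derivative has modulus at most $Ce^{-\tau/\Lambda}(1+\tau^{-1/2})$.

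Integrating over $\tau>0$ gives $|\mathbf E\varphi(Z)-\mathbf E\varphi(G)|\le C$. Kantorovich–Rubinstein duality supplies the coupling. □

Let $N=\lceil2\Lambda^2\rceil$, and let $Z_1,\dots,Z_N$ be independent with density $r$. Put
$$S_k=Z_1+\dots+Z_k,\qquad S=S_N,\qquad \Sigma_0=N\Theta^{-1}.$$
Then $2\Lambda I_d\le\Sigma_0\le CI_d$. Let $\nu$ be the centred normal law with covariance $\Sigma_0$.

**Lemma 6.** *If $\mathbf P(S\in A)\ge\epsilon$, then $\nu(A)\ge c_\epsilon$.*

*Proof.* Replace the summands of $S$ by independent copies of $G$, one at a time. Consider one replacement. Let $S'$ be the sum of the other $N-1\ge1$ terms, and let $F(z)=\mathbf P(z+S'\in A)$. Lemma 4, applied to one term of $S'$, gives
$$F(z+h)\ge e^{-C|h|/\eta-C|h|^2}(F(z)-\eta).$$
Suppose that $\mathbf EF(Z)\ge3\eta$. In the coupling of Lemma 5, $|Z-G|\le C/\eta$ except with probability $\eta$. Hence $\mathbf EF(G)\ge\eta e^{-C/\eta^2}$. Repeating this $N$ times proves the lemma. □

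Define
$$\mathcal E_r(f)=\frac12\iint_{|y-x|\le D\sqrt d}(f(y)-f(x))^2\,(\pi(x)\wedge\pi(y))\,r(y-x)\,dx\,dy .$$
For every index function,
$$\mathcal E(f)\ge\omega\,\mathcal E_r(f). \tag{6.3}$$
The next lemma controls the tails, using a Lyapunov argument of the kind in [2].

**Lemma 7.** *There is $R_0=R_0(m,\Lambda)$ such that the ball $\Omega=\{|x|<R_0d\}$ satisfies*
$$\int_{\Omega^c}f^2d\pi\le5\,\mathcal E_r(f)+\frac54\int_\Omega f^2d\pi\qquad\text{for all } f\in L^2(\pi).$$

*Proof.* With $\delta=U(y)-U(x)$, we have
$$(f(x)-f(y))^2\ge f(x)^2(1-e^{\delta/2})+f(y)^2(1-e^{-\delta/2}).$$
Thus $\mathcal E_r(f)\ge\int f^2\theta\,d\pi$, where, taking $y=x+Z$,
$$\theta(x)=\mathbf E\big[(1\wedge e^{-\delta})(1-e^{\delta/2});\ |Z|\le D\sqrt d\,\big].$$
The integrand is always at least $-1/4$, and it is at least $0.9$ when $\delta\le-5$.

With probability at least $0.95$ we have $|Z|^2\le20\Lambda d$. On this event $|Z|\le D\sqrt d$ and $\delta\le\langle\nabla U(x),Z\rangle+10\Lambda^2$.

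If $x\notin\Omega$, then $|\nabla U(x)|\ge R_0/\Lambda$. The one-dimensional marginals of $Z$ are symmetric with density at most $C$. So for large $R_0$, the event $\langle\nabla U(x),Z\rangle\le-5-10\Lambda^2$ has probability at least $0.45$.

Hence $\theta\ge0.4\cdot0.9-0.6/4>1/5$ outside $\Omega$, while $\theta\ge-1/4$ everywhere. □

## 7 Lemmas About Pairs of Sets

We next show that any two sets of non-negligible $\nu$-measure are joined by a fixed fraction of the moves in $q_i\wedge q_j$. For $i=j$ this is a weak form of Borell's reverse hypercontractivity [4]. For $i\ne j$ the increments may be confined near a quadric. The statement is then a Gaussian relative of the density Frankl–Rödl theorem on the sphere [9].

Fix $i,j$, and let $\ell=\log(q_i/q_j)$. The probability density $q^{(t)}\propto q_i^tq_j^{1-t}$ is normal, with covariance $\Sigma(t)=(t\Theta_i+(1-t)\Theta_j)^{-1}$. Choose $t$ to attain $\chi_{ij}$, with $t=1/2$ if $\Sigma_i=\Sigma_j$. Then $\ell$ has mean zero under $q^{(t)}$, and
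$$q_i\wedge q_j=\chi_{ij}\,q^{(t)}\min(e^{(1-t)\ell},e^{-t\ell})\ \ge\ \chi_{ij}\,q^{(t)}e^{-|\ell|}. \tag{7.1}$$
Put
$$M=\tfrac14\Sigma(t)^{1/2}(\Theta_j-\Theta_i)\Sigma(t)^{1/2},\qquad \Delta=\|M\|_{\rm HS},$$
so that $\|M\|_{\rm op}\le C$.

Let $\xi,\xi'$ be independent standard normal vectors, and put $\zeta=(\Sigma(t)/2)^{1/2}\xi$ and $\zeta'=(\Sigma(t)/2)^{1/2}\xi'$. Then $\zeta-\zeta'\sim q^{(t)}$. Writing $\ell$ for $\ell(\zeta-\zeta')$, we have
$$\ell=a(\xi)+a(\xi')-2\xi^TM\xi',\qquad a(\xi)=\xi^TM\xi-\operatorname{tr}M .$$
Moreover $\mathbf Ea(\xi)^2=2\Delta^2$ and $\mathbf E\ell^2=8\Delta^2$.

**Lemma 8.** *If $\mathbf P(\xi\in A)\ge\epsilon$ and $\mathbf P(\xi\in B)\ge\epsilon$, then*
$$\mathbf E\big[\mathbf 1_A(\xi)\mathbf 1_B(\xi')e^{-|\ell|}\big]\ge\frac{c_\epsilon}{1+\Delta}. \tag{7.2}$$
*Furthermore, $L_{ij}\asymp1+\Delta\le C\sqrt d$ and $\omega_{ij}\asymp\chi_{ij}/(1+\Delta)$.*

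*Proof.* For $\Delta$ in any bounded range, (7.2) follows from Chebyshev's inequality. So suppose that $\Delta$ is large. Let $p_k$ be the squared eigenvalues of $M/\Delta$. They sum to $1$, and each is at most $1/4$. Define
$$\Psi(u)=\mathbf E\big[\mathbf 1_A(\xi)\mathbf 1_B(\xi')e^{\mathrm iu\ell/\Delta}\big],\qquad \Psi_0(u)=e^{-2u^2}\,\mathbf E\big[\mathbf 1_A(\xi)\mathbf 1_B(\xi')e^{\mathrm iu(a(\xi)+a(\xi'))/\Delta}\big].$$
Let $\tilde\xi$ be a third independent copy of $\xi$. For a bounded kernel $\mathcal K$ and functions $|F_1|,|F_2|\le1$, Cauchy–Schwarz in $\xi'$ gives
$$\big|\mathbf E[F_1(\xi)F_2(\xi')\mathcal K(\xi,\xi')]\big|^2\le\mathbf E_{\xi,\tilde\xi}\,\big|\mathbf E_{\xi'}[\mathcal K(\xi,\xi')\overline{\mathcal K(\tilde\xi,\xi')}]\big|. \tag{7.3}$$
Put $Q=2uM/\Delta$. Taking $\mathcal K=e^{-\mathrm i\xi^TQ\xi'}$ in (7.3), and using concavity of the logarithm, we get
$$|\Psi(u)|^2\le\mathbf Ee^{-|Q(\xi-\tilde\xi)|^2/2}=\prod_k(1+8u^2p_k)^{-1/2}\le(1+2u^2)^{-2}. \tag{7.4}$$

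Next take $\mathcal K=e^{-\mathrm i\xi^TQ\xi'}-e^{-2u^2}$. The inner expectation in (7.3) is now
$$e^{-|Q(\xi-\tilde\xi)|^2/2}-e^{-2u^2}\big(e^{-|Q\xi|^2/2}+e^{-|Q\tilde\xi|^2/2}\big)+e^{-4u^2}.$$
This vanishes if the three quadratic forms are replaced by their means. Their standard deviations are at most $C\|Q\|_{\rm op}\|Q\|_{\rm HS}\le Cu^2/\Delta$. Hence
$$|\Psi(u)-\Psi_0(u)|^2\le Cu^2/\Delta. \tag{7.5}$$

Let $\kappa$ be the standard Cauchy density, whose characteristic function is $e^{-|\cdot|}$. The left side of (7.2), multiplied by $\Delta$, equals $\int\kappa(u/\Delta)\Psi(u)\,du$. By (7.4) and (7.5), this is $\kappa(0)\int\Psi_0+o(1)$ as $\Delta\to\infty$, uniformly in $A$, $B$, $M$ and $d$. The integral $\int\Psi_0$ is a positive absolute constant times
$$\mathbf E\Big[\mathbf 1_A(\xi)\mathbf 1_B(\xi')\exp\Big(-\frac{(a(\xi)+a(\xi'))^2}{8\Delta^2}\Big)\Big].$$
By Chebyshev's inequality, this is at least $\frac12\epsilon^2e^{-1/\epsilon^2}$. This proves (7.2).

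The function $\psi(s)=\log\int q_i^sq_j^{1-s}$ vanishes at $0$ and $1$. Its second derivative is the variance of $\log(q_i/q_j)$ under $q^{(s)}$, which has order $\Delta^2$ uniformly on $[0,1]$. Expanding about the minimiser gives
$$\log(1/\chi_{ij})\asymp t^2\Delta^2\asymp(1-t)^2\Delta^2 .$$
Thus $t,1-t\ge c$ and $L_{ij}\asymp1+\Delta\le C\sqrt d$.

Finally, take $A=B=\mathbb R^d$. Then (7.1) and (7.2) give $\omega_{ij}\ge c\chi_{ij}/(1+\Delta)$. For large $\Delta$, (7.4) shows that $\ell/\Delta$ has density at most $C$. So in all cases $\omega_{ij}\le\chi_{ij}\mathbf Ee^{-c|\ell|}\le C\chi_{ij}/(1+\Delta)$. □

Let $\mu_{ij}$ be the centred normal density with covariance $\Sigma_0-\Sigma(t)/4$.

**Lemma 9.** *If $\nu(A)\ge\epsilon$ and $\nu(B-h)\ge\epsilon$, then*
$$\iint_{A\times B}\mu_{ij}\Big(\frac{y+y'}2\Big)(q_i\wedge q_j)(y-y')\,dy\,dy'\ \ge\ \begin{cases}c_\epsilon e^{-C_\epsilon|h|^2}&\text{if } i=j,\\ c_\epsilon\,\omega_{ij}&\text{if } |h|\le3.\end{cases}$$

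*Proof.* Let $W$ be centred normal with covariance $\Sigma_0-\Sigma(t)/2$, independent of $\zeta$ and $\zeta'$. The vectors $W+\zeta$ and $W+\zeta'$ each have law $\nu$. Their joint density is $\mu_{ij}((y+y')/2)\,q^{(t)}(y-y')$. By (7.1), the integral is at least
$$\chi_{ij}\,\mathbf E\big[\mathbf 1_A(W+\zeta)\mathbf 1_B(W+\zeta')e^{-|\ell|}\big]. \tag{7.6}$$

Put $F_A(w)=\mathbf P(w+\zeta\in A)$. The set $\{F_A\ge\epsilon/2\}$ contains $W$ with probability at least $\epsilon/2$. The distance from $W$ to this set has variance at most $C$, by the Gaussian Poincaré inequality. This distance is therefore at most $C_\epsilon$ with probability at least $0.9$. On that event, Lemma 4 gives $F_A(W)\ge c_\epsilon$.

Likewise $F_B(W+h)\ge c_\epsilon$ with probability at least $0.9$. On that event, Lemma 4 gives $F_B(W)\ge c_\epsilon e^{-C_\epsilon|h|^2}$.

Now condition on $W$ in (7.6). If $i=j$, then $\ell=0$ and the conditional expectation is $F_A(W)F_B(W)$. If $|h|\le3$, apply Lemma 8. □

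## 8 A Poincaré Inequality with Labels

We use the following case of Klartag's localisation theorem [10, Theorem 1.2]. Let $\Omega$ be an open ball, let $U$ be smooth with $\nabla^2U\ge\lambda I_d$, and let $g$ be bounded with $\int_\Omega g\,d\pi=0$. Then $\pi|_\Omega$ is a mixture of measures under each of which $g$ has integral zero. Each of these is either a point mass, or is carried by a line segment in $\Omega$ and has a smooth density $p$ there with $(-\log p)''\ge\lambda$.

**Lemma 10.** *Let $g:\Omega\to\mathbb R$ be bounded, and let $\rho:\Omega\to[0,\infty]$ and $s:\Omega\to\{1,\dots,m\}$, all Borel. Let $n\ge1$ be an integer, and let $\alpha,\beta>0$. Suppose that for $x,x'\in\Omega$,*
$$(g(x)-g(x'))^2\le\begin{cases}\alpha\rho(x)&\text{if } s(x)=s(x')\text{ and }|x-x'|\le n+2,\\ \beta\rho(x)&\text{if }|x-x'|\le3.\end{cases} \tag{8.1}$$
*Then, with $\bar g$ the $\pi$-average of $g$ over $\Omega$,*
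$$\int_\Omega(g-\bar g)^2d\pi\le C\Big(\alpha d+\beta\sqrt d+\frac{\beta d}n\Big)\int_\Omega\rho\,d\pi .$$
*If $s$ changes value at most twice along each line, the term $\beta d/n$ may be omitted.*

*Proof.* Localise the function $g-\bar g$. Point masses contribute nothing. It therefore suffices to prove the bound on a segment whose density satisfies $(-\log p)''\ge1/(\Lambda d)$, with $\bar g$ replaced by any convenient constant.

Parametrise the segment by arc length, with the mode of $p$ (possibly an endpoint) at $0$. Divide it into the cells $E_0=(-1,1)$ and $E_k=[k,k+1)$ for $k\ge1$, together with their reflections. We treat the cells of positive mass with $k\ge0$; the other side is the same.

Their masses satisfy $p_k\le p_j\exp(-(k^2-j^2)/(2\Lambda d))$ for $k>j\ge0$. Consequently
$$\sum_{k>j}p_k\le C\sqrt d\,p_j,\qquad \sum_{k>j}kp_k\le Cd\,p_j. \tag{8.2}$$
Choose $x_k\in E_k$ with $p_k\rho(x_k)\le\int_{E_k}\rho\,p$. By (8.1),
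$$\sum_k\int_{E_k}(g-g(x_k))^2p\le\beta\int\rho\,p. \tag{8.3}$$

Fix $k$, and travel from index $0$ to index $k$ as follows. From $j<k$, move to the largest $j'\le\min(j+n,k)$ with $j'>j$ and $s(x_{j'})=s(x_j)$, if there is one. Otherwise move to $j+1$, and call this move a *crossing*.

Two crossings that start from the same label are more than $n$ apart. So the number $N_k$ of crossings is at most $m(1+k/n)$. Under the extra hypothesis, $N_k\le2$.

Apply the second bound in (8.1) to the crossings, and the first bound to the other moves. Cauchy–Schwarz gives
$$(g(x_k)-g(x_0))^2\le(\alpha k+\beta N_k)\sum_{j<k}\rho(x_j).$$
Multiply by $p_k$, sum over $k$, and apply (8.2). Together with (8.3), this gives the required bound on $\int(g-g(x_0))^2p$. □

## 9 The Variance Bound

**Proposition 11.** *For every index function, every bounded Borel $f$, and every integer $1\le n\le\sqrt d$,*
$$\operatorname{Var}_\pi(f)\le C\Big[\frac1\omega+e^{Cn^2}d+\frac L\chi\Big(\sqrt d+\frac dn\Big)\Big]\mathcal E(f).$$
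*If $m=2$ and $T_1$ is convex, the term $d/n$ may be omitted.*

*Proof.* We replace $f$ by a local median $g$, and then apply Lemma 10 to $g$.

Take $\Omega$ from Lemma 7. For $x\in\Omega$, let $s(x)$ be the first $i$ with $\mathbf P(x+S\in T_i)\ge1/m$. Let $g(x)$ be the smallest median of $f(x+S)$, conditional on $x+S\in T_{s(x)}$.

On $\Omega$ we have $|\nabla U|\le\Lambda R_0$. Also
$$U(x+S_k)-U(x)\le|\langle\nabla U(x),S_k\rangle|+\Lambda|S_k|^2/(2d),$$
and the right-hand side has mean at most $C$. So there is a constant $C_1$ such that the event
$$\mathcal G_x=\big\{|Z_k|\le C_1\sqrt d\ \text{ and }\ U(x+S_k)\le U(x)+C_1\ \text{ for all }k\le N\big\}$$
has probability at least $1-1/(4m)$. We require $D_0\ge2NC_1+3$. For each choice of sign,
$$\mathbf P\big(\mathcal G_x,\ x+S\in T_{s(x)},\ \pm(f(x+S)-g(x))\ge0\big)\ge\frac1{4m}. \tag{9.1}$$

First, we compare $f$ with $g$. On one of the two events in (9.1), $|f(x+S)-f(x)|\ge|g(x)-f(x)|$. Hence
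$$(f(x)-g(x))^2\le4mN\sum_{k=1}^N\mathbf E\big[(f(x+S_k)-f(x+S_{k-1}))^2;\ \mathcal G_x\big].$$
On $\mathcal G_x$ we have $\pi(x)\le e^{C_1}(\pi(x+S_k)\wedge\pi(x+S_{k-1}))$. Multiply the display by $\pi(x)$, integrate, and translate $x$ by $S_{k-1}$. With (6.3), this gives
$$\int_\Omega(f-g)^2d\pi\le C\mathcal E_r(f)\le C\mathcal E(f)/\omega. \tag{9.2}$$

Second, we verify (8.1). Define $\rho$ by
$$\pi(x)\rho(x)=\sum_{i,j}\iint(f(y)-f(y'))^2(\pi(y)\wedge\pi(y'))\,(q_i\wedge q_j)(y-y')\,\mu_{ij}\Big(\frac{y+y'}2-x\Big)dy\,dy',$$
where the $(i,j)$ integral is over $y\in T_i$ and $y'\in T_j$ with $|y-y'|\le D\sqrt d$. Each $\mu_{ij}$ is a probability density, so $\int\rho\,d\pi\le2\mathcal E(f)$. Let
$$A_x^\pm=\big\{y\in T_{s(x)}:\ \pm(f(y)-g(x))\ge0,\ \ U(y)\le U(x)+C_1,\ \ |y-x|\le NC_1\sqrt d\big\}.$$
By (9.1) and Lemma 6, $\nu(A_x^\pm-x)\ge c$.

Take $x,x'\in\Omega$, put $h=x'-x$, and suppose that $|h|\le n+2$. Assume that $g(x)\le g(x')$; otherwise exchange the two signs. For $y\in A_x^-$ and $y'\in A_{x'}^+$,
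$$|f(y)-f(y')|\ge g(x')-g(x),\qquad \pi(y)\wedge\pi(y')\ge ce^{-C|h|}\pi(x),\qquad |y-y'|\le D\sqrt d .$$
Apply Lemma 9 with $A=A_x^--x$, $B=A_{x'}^+-x$, $i=s(x)$ and $j=s(x')$. Lemma 8 gives $\omega_{ij}\ge c\chi/L$, so (8.1) holds with
$$\alpha=Ce^{Cn^2},\qquad \beta=CL/\chi .$$

Lemma 10 and (9.2) now give the stated bound for $\int_\Omega(f-\bar g)^2d\pi$. Lemma 7 and (6.3) extend it to $\int(f-\bar g)^2d\pi$, which is at least $\operatorname{Var}_\pi(f)$.

Lastly, suppose that $m=2$ and $T_1$ is convex. Convolutions of log-concave functions are log-concave [12], so $x\mapsto\mathbf P(x+S\in T_1)$ is log-concave. Thus $\{s=1\}$ is convex, and the last assertion of Lemma 10 applies. □

## 10 Slow Partitions, and Proofs of Theorem 2 and Proposition 3

**Lemma 12.**

1. *Every index function has $\operatorname{Gap}(P_I)\le C/d$.*
2. *Some index function has $\operatorname{Gap}(P_I)\le\omega$.*
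3. *If $m=2$ and $K$ is a half-space with $\pi(K)=1/2$, then $\operatorname{Gap}(P_K)\le C\omega/\sqrt d$. The same holds for its intersection with any sufficiently large ball centred at $0$.*
4. *Some index function has $\operatorname{Gap}(P_I)\le C\chi/d$.*

*Proof.* Let $X\sim\pi$, and write $x^{(1)}$ for the first coordinate of $x$. The density $\pi_1$ of $X^{(1)}$ is log-concave, and
$$\sup\pi_1\le\mathbf E|\partial_1U(X)|\le(\mathbf E\,\partial_1^2U(X))^{1/2}\le\sqrt{\Lambda/d}. \tag{10.1}$$

*Part 1.* The function $f(x)=x^{(1)}$ has variance at least $cd$ by (10.1), and $\mathcal E(f)\le\Lambda/2$.

*Part 2.* Take $I=J$, so that $q_{I(y)}(y)=\min_iq_i(y)$. Since $\pi$ is largest at $0$, the probability of moving from $x$ is at most
$$\frac{\pi(0)}{\pi(x)}\int q_{I(y)}(y-x)\,dy .$$
This tends to $\omega$ as $x\to0$. Now test the gap on indicators of shrinking balls about $0$.

For the remaining parts, note that
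$$\min(\pi(x)q_i,\ \pi(y)q_j)\le(\pi(x)+\pi(y))(q_i\wedge q_j).$$
So if only the labels $i,j$ occur, the pairs with different labels contribute to $\mathcal E(f)$ at most
$$\omega_{ij}\,\mathbf E(f(X+Y)-f(X))^2. \tag{10.2}$$
Here $Y$ is independent of $X$ and has density $(q_i\wedge q_j)/\omega_{ij}$. As in Section 6, $\mathbf E(Y^{(1)})^2\le\Lambda$.

*Part 3.* After a rotation, $K$ is bounded by $\{x^{(1)}=b\}$, where $b$ is the median of $X^{(1)}$. By (10.1) and (10.2), $\mathcal E(\mathbf 1_K)\le C\omega/\sqrt d$, while $\operatorname{Var}_\pi(\mathbf 1_K)=1/4$. For intersections with growing balls, both the variance and the expectation in (10.2) converge to their values for $K$.

*Part 4.* Choose $i\ne j$ with $\chi_{ij}=\chi$. Put $w=\sqrt{8\Lambda}\,L$, so that $1\le w\le C\sqrt d$. Let $f(x)=\lfloor(x^{(1)}-b)/w\rfloor$, with $b$ the median as above. Give $x$ the label $i$ when $f(x)$ is even, and $j$ when it is odd.

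Each value of the integer-valued variable $f(X)$ has probability at most $\min(1/2,Cw/\sqrt d)$. Hence $\operatorname{Var}_\pi(f)\ge cd/L^2$.

Since $\pi_1$ is unimodal, $\sum_k\pi_1(v+kw)\le1/w+\sup\pi_1\le C/w$ for every $v$. It follows that $\mathbf E|f(X+z)-f(X)|\le C|z^{(1)}|/w$. Also $|f(x+z)-f(x)|\le1+|z^{(1)}|/w$. Thus (10.2) is at most $C\omega_{ij}/w$, which is at most $C\chi/L^2$ by Lemma 8.

A move between equal labels changes $f$ only if its first coordinate exceeds $w$ in modulus. By Cauchy–Schwarz and the normal tail bound, these moves contribute at most
$$Ce^{-w^2/(4\Lambda)}=Ce^{-2L^2}\le C\chi/L^2.$$
Dividing the total by the variance gives the claim. □

*Proof of Theorem 2.* Apply the convex case of Proposition 11 with $n=1$. Since $m=2$, Lemma 8 gives $L/\chi\asymp1/\omega$. Hence $1/\operatorname{Gap}(P_K)\le C(d+\sqrt d/\omega)$. The other assertions follow from parts 1 and 3 of Lemma 12. □

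*Proof of Proposition 3.* In the units (3.1), $|\nabla U|\le\Lambda R$ on $K$. Condition on the past, with current state $x\in K$, and form $r$ from the two current covariances. By convexity of $U$, the probability of leaving $K$ at the next step is at most
$$\int\min\Big(q_1(z),\ \frac{\pi(x+z)}{\pi(x)}q_2(z)\Big)dz\le\bar\omega\,\big(1+\mathbf Ee^{-\langle\nabla U(x),Z\rangle}\big).$$
Inequality (6.1) also holds for every exponential tilt of $r$. Since $\mathbf EZ=0$, it follows that $\log\mathbf Ee^{\langle u,Z\rangle}\le\Lambda|u|^2/2$ for all $u$. The exit probability is therefore at most $C_R\bar\omega$. Summing over $k$ iterations completes the proof. □

## 11 Examples

We return to the original units, with any target satisfying (a).

### 11.1 Two Proportional Covariances

Let $\Sigma_2=\lambda\Sigma_1$ with $\lambda>1$, as in the regional scaling of [13]. Then
$$\int q_1^tq_2^{1-t}=\Big[\frac{\lambda^t}{1+t(\lambda-1)}\Big]^{d/2}.$$
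Minimising over $t$ gives
$$\chi=\exp\Big\{-\frac d2\Big(\log v-1+\frac1v\Big)\Big\},\qquad v=\frac{\lambda-1}{\log\lambda}.$$
If one region uses twice the step size of the other, then $\lambda=4$ and $\chi\approx e^{-0.117d}$. Here $L\asymp\sqrt d$, so $\omega/\sqrt d\asymp\chi/d$. A single hyperplane is then already a worst partition, up to a constant factor.

Now let $\lambda=1+\epsilon$ with $\epsilon\to0$, so that $\log(1/\chi)=(1+O(\epsilon))\,d\epsilon^2/16$. By Theorem 1, the gap stays of order $1/d$ uniformly over all partitions if and only if
$$d\epsilon^2=O(1).$$
By Theorem 2 and (4.1), it stays of order $1/d$ uniformly over all convex $K$ if and only if
$$d\epsilon^2\le8\log d-8\log\log d+O(1).$$

### 11.2 Three Proposals

Let $d$ be divisible by $3$, and split the coordinates into three equal blocks. Let $\Sigma_i$ be diagonal, with entries $1/(4d)$ on block $i$ and $1/d$ elsewhere. Direct integration gives
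$$\chi=(4/5)^{d/3}\approx e^{-0.074d},\qquad \omega\le\int(q_1q_2q_3)^{1/3}=2^{-d/6}\approx e^{-0.116d}.$$
By Theorem 1, every partition that uses only two of these proposals has gap at least $c\,(4/5)^{d/3}/d$. Yet the partition in part 2 of Lemma 12, whose three pieces are bounded by quadrics, has gap at most $2^{-d/6}$. The worst-case cost of a combocontinuous proposal therefore cannot be found by examining its components two at a time.
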